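# Multi-Target Search in Order-Optimal Expected Time via Contour-Focused Sampling of Multi-fidelity Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A camera-equipped vehicle must label every point of a planar floor as *target* or *empty*, using measurements that follow a multi-fidelity Gaussian process with squared exponential kernels. For a location whose score lies at distance $\Delta$ from the threshold, and for error tolerance $\delta$, Wei, Tan and Srivastava bounded the expected classification time by $O(\varphi\ln^3\varphi)$, where $\varphi=\Delta^{-2}\ln(3/(\delta\Delta))$. They conjectured that this is nearly optimal. We determine the optimal order. We give an algorithm, Contour-Focused Target Search (CFTS), whose expected time is $O(\psi L(1+\Delta L))$ at every interior location and on average over the floor, where $\psi\le\varphi$ is explicit and $L\asymp\ln\psi/\ln\ln\psi$. This is $O(\psi L)$ unless $\delta$ is doubly exponentially small. It therefore improves even on the factor $L^2$ given by the effective dimension of the kernel. We prove a matching lower bound on the average time of every adaptive policy, whichever fidelities it uses.

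## I. Introduction

In search and rescue or in seafloor inspection, an operator wants each part of the map as soon as it can be trusted. A natural measure of performance is thus the time at which a given location receives a reliable label. This time depends on how close the location's score is to the detection threshold. It also depends on how much effort the vehicle must meanwhile spend on all other undecided locations. In this paper, we determine both effects up to constant factors.

Wei, Tan and Srivastava [1] posed this problem for the autoregressive multi-fidelity Gaussian process (GP) of [2] and proposed the EMTS algorithm. With scores scaled to unit prior variance, their main theorem bounds the expected classification time of a location with gap $\Delta$ by
$$O(\varphi\ln^3\varphi),\qquad \varphi=\Delta^{-2}\ln\frac{3}{\delta\Delta}.$$
They conjecture near optimality and give no lower bound.

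The factor $\ln^3\varphi$ comes from the information gain bound of [3]. Iwazaki [4] has since improved that bound, in the plane, to $O(\ln^3n/(\ln\ln n)^2)$. Janz, Akhavan and Tsybakov [5] showed that this is sharp and that the maximum effective dimension has order $(\ln n/\ln\ln n)^2$. The latter quantity also appears in regret lower bounds [4], [6]. Substituting these sharp rates into an analysis like that of [1] can thus give at best $\varphi(\ln\varphi/\ln\ln\varphi)^2$.

The search task is a case of GP level set estimation [7]. Bogunovic *et al.* [8] reduce the posterior variance, epoch by epoch, on the unclassified set only. Mason *et al.* [9] combine elimination with experimental design on finite sets and obtain nearly instance-optimal bounds. Our algorithm follows their template. Their instance-dependent guarantees are expressed through the values of design problems. Our task is to evaluate such a value on the random unclassified set produced by a GP. Shekhar and Javidi [10] exploit the small size of the region near the level set, an idea familiar from active learning [11]. To our knowledge, none of these works determines the logarithmic factors in the time to classify a location.

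Our improvement rests on a geometric observation. At precision (inverse variance) $a$, the field behaves like a polynomial of degree $r\asymp\ln a/\ln\ln a$, so the floor consists of about $r^2$ resolution cells. The hard locations lie along a contour, which meets only about $r$ of them. The contributions are as follows.

- We construct a sampling plan whose cost is governed by the cells near the unclassified set. It replaces $\ln^3\varphi$ by $\ln\varphi/\ln\ln\varphi$ whenever $\ln\ln(1/\delta)\le1/\Delta$ (Theorem 8).
- We prove a lower bound for all adaptive multi-fidelity policies (Theorem 10). It identifies the optimal order of the average classification time, jointly in $\Delta$ and $\delta$ (Corollary 11).
- We also treat a stronger requirement, that the error be at most $\delta$ given any value of the score. For fixed $\delta$, our time is then $O(\Delta^{-2}\ln(1/\Delta))$, compared with $O(\Delta^{-2}\ln^4(1/\Delta))$ in [1]. This is optimal at all but a vanishing fraction of dyadic gaps.

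Section II states the problem. Section III describes CFTS, and Section IV illustrates it. Section V contains the analysis, and Section VI concludes.

## II. Problem Description

The floor $D\subset\mathbb R^2$ is compact and convex with nonempty interior. Convexity is also assumed in the bound of [3] that is used in [1]. We write $\rho(x)=\operatorname{dist}(x,\partial D)$, and $|S|$ for the area of a set $S$. The vehicle samples above points of $D$ from $M$ fixed altitudes. It moves at constant speed, and each sample takes one unit of time.

### A. Multi-fidelity Sensing Model

We use the model of [1]. Let $h^1,\dots,h^M$ be independent GPs with constant means and kernels
$$k^m(x,x')=v_m^2\exp\big(-\|x-x'\|^2/(2l_m^2)\big),\qquad v_m>0,\quad l_1>\dots>l_M>0.$$
A sample at location $x$ and fidelity $m$ returns $h^1(x)+\dots+h^m(x)$ plus independent $N(0,s_m^2)$ noise, where $s_m>0$. The true score is $f=h^1+\dots+h^M$. A location is a target if its score exceeds a threshold.

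We choose units so that the threshold is $0$, $\sum_m v_m^2=1$ and $\operatorname{diam}D=1$. Each $f(x)$ then has the density $p_0$ of $N(\mu_0,1)$, for a constant $\mu_0$. The letters $c,C$ denote positive constants that depend only on $D$, the hyperparameters, the altitudes and the speed. They may change from line to line.

Comparing covariances shows that, around any point $x$, we may write
$$h^m(x+y)=\mathbb E h^m(x)+v_m e^{-\|y\|^2/(2l_m^2)}\sum_{\alpha\in\mathbb N_0^2}\xi_{m,\alpha}\frac{y^\alpha}{l_m^{|\alpha|}\sqrt{\alpha!}},\tag{1}$$
with independent standard normal coefficients $\xi_{m,\alpha}$. The basis functions in (1) have summable Lipschitz constants on the unit disc. Hence $\mathbb E[(\operatorname{Lip}f)^2]\le C$, where $\operatorname{Lip}$ denotes the Lipschitz constant on $D$.

### B. Objective of the Search Algorithm

A *policy* chooses locations and fidelities adaptively, possibly at random. Let $\mathcal F_n$ be generated by its internal randomness and its first $n$ samples. The policy gives each $x$ an irrevocable label after $n(x)$ samples, where $n(x)$ is a stopping time. Labels and stopping times are jointly measurable in $x$ and the history. Let $t(x)$ be the sampling and travel time spent until $x$ is labeled. Then
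$$n(x)\le t(x)\le Cn(x).\tag{2}$$
The first inequality holds for every policy. The second holds whenever the vehicle moves directly between sampling points.

Let $\mathbb P_{x,u}$ and $\mathbb E_{x,u}$ refer to running the policy with the prior conditioned on $f(x)=u$. The *gap* is $\Delta=|u|$. We study
$$\bar t(x,u)=\mathbb E_{x,u}[t(x)].$$
The expectation given the gap, which is the quantity bounded in [1], is a convex combination of $\bar t(x,\Delta)$ and $\bar t(x,-\Delta)$.

Let $\operatorname{err}(x,u)$ be the $\mathbb P_{x,u}$-probability that $x$ receives a wrong label. For $\delta\in(0,1/2)$ we consider two accuracy requirements:

- **(A1)** $\int\operatorname{err}(x,u)p_0(u)\,du\le\delta$ for every $x\in D$.
- **(A2)** $\operatorname{err}(x,u)\le\delta$ for every $x\in D$ and every $u\ne0$.

Requirement (A1) says that each location is misclassified with probability at most $\delta$, as in [1]. Requirement (A2) is stronger.

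For $0<\Delta\le1$, put $\Delta_\delta=\max\{\Delta,\delta\}$ and
$$\psi_1=\frac1{\Delta_\delta^2}\ln\frac{e\Delta_\delta}{\delta},\qquad\psi_2=\frac1{\Delta^2}\ln\frac{\ln(e/\Delta)}{\delta}.$$
Both are nonincreasing in $\Delta$ and at most $\varphi$. Let $L(a)=\ln a/\ln\ln a$ for $a\ge e^e$, and $L(a)=e$ for smaller $a$. The function $L$ is nondecreasing, and $L(ta)\le(1+\ln t)L(a)$ for $t\ge1$. Our rates are
$$R_i(\Delta,\delta)=\psi_i\,L(\psi_i)\,\big(1+\Delta L(\psi_i)\big),\qquad i=1,2.\tag{3}$$
The last factor is bounded whenever $\ln\ln(1/\delta)\le1/\Delta$.

## III. Contour-Focused Target Search Algorithm

CFTS runs in epochs $j=1,2,\dots$ and does not know any gap. Let $A_j$ be the set of unlabeled locations at the start of epoch $j$, with $A_1=D$. Let $N_j$ be the number of samples taken in epoch $j$, and put $n_j=N_1+\dots+N_j$. If $A_j$ is empty, the algorithm stops and $N_j=0$.

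### A. Inference

As in [1], we use the Gaussian posterior of $f$ given all samples. Its mean and variance functions are $\mu_n$ and $\sigma_n^2$. Two standard facts will be needed. First, the posterior under an adaptive policy is given by the fixed-design formulas, because the policy's choices contribute likelihood factors that do not depend on the field. Second, $\sigma_n^2(x)$ is the least mean squared error of an affine predictor of $f(x)$ for that fixed design. In particular, it can be computed before the samples are taken, and further samples cannot increase it.

### B. Sampling and Path Planning

The goal of epoch $j$ is
$$\sigma_{n_j}(y)\le2^{-j}\quad\text{for all }y\in A_j.\tag{4}$$

*1) Sampling point selection.* We use the existence of optimal polynomial meshes, due to Kroó [12] in the plane. In the form given by Dai and Prymak [13, Theorem 1.1], for every positive integer $r$ there is a set $Y_r\subset D$ of at most $Cr^2$ points such that
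$$\max_D|P|\le2\max_{Y_r}|P|\quad\text{for every polynomial $P$ of total degree at most }3r.\tag{5}$$
Let $Z_r$ be a maximal subset of $Y_r$ in which any two distinct points satisfy
$$\|z-z'\|>\max\{\rho(z),\rho(z')\}/(24r).$$

Let $r_j$ be the least odd positive integer $r$ with
$$(2/l_M^2)^r/r!\le4^{-j}/32.\tag{6}$$
The sequence $r_j$ is nondecreasing, and Stirling's formula gives $r_j\le CL(4^j)\le Cj$. Define
$$\omega_r(\eta)=\min\{1,(r\eta)^{-2}\}.$$
The *reference batch* of epoch $j$ consists of
$$\big\lceil32s_M^2\,4^j\,\omega_{r_j}(\operatorname{dist}(z,A_j))\big\rceil\tag{7}$$
samples of fidelity $M$ at each $z\in Z_{r_j}$. It includes locations that are already labeled. Lemma 4 shows that it achieves (4).

*2) Fidelity selection.* The vehicle may use the reference batch. It may instead use any batch, of any mix of fidelities, that achieves (4) and has no more samples. The analysis covers every such choice made at the start of the epoch. Since $\omega_{r_j}\ge r_j^{-2}\ge c4^{-j}$ on $[0,1]$, the rounding in (7) costs only a constant factor. Thus
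$$N_j\le C4^j\sum_{z\in Z_{r_j}}\omega_{r_j}(\operatorname{dist}(z,A_j))\le C4^jr_j^2.\tag{8}$$

*3) Path planning.* The batch may be collected along one traveling salesperson tour per altitude, as in [1]. The analysis uses only (2).

### C. Classification and Region Elimination

At the end of epoch $j$, a location $x\in A_j$ is labeled *target* if $\mu_{n_j}(x)>w_j$ and *empty* if $\mu_{n_j}(x)<-w_j$. The remaining locations form the compact set $A_{j+1}$. Here $w_j=b_j2^{-j}$, and $b_j$ follows one of two schedules.

- **Schedule 1.** Put $J=\lceil\log_2(2/\delta)\rceil$ and $b_j=2\sqrt{J-j}$. Epoch $J$ is the last, and any location still unlabeled at its end is labeled *target*.
- **Schedule 2.** Put $b_j=\sqrt{2\mu_0^2+2\ln(2j^2/\delta)}$ for all $j\ge1$.

In both schedules $w_j$ is nonincreasing, and $b_j\ge1$ except in the last epoch of Schedule 1.

## IV. An Illustrative Example

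The following calculation explains the rate (3) and is not used in the proofs. Picture the nodes as a square grid of spacing $1/r$, and suppose that the unclassified set is a horizontal strip of width $w$. About $1+wr$ rows of nodes have weight one in (7). The $k$th row beyond them has weight about $k^{-2}$. Each row has about $r$ nodes, so the total weight is of order
$$r\Big(1+wr+\sum_{k\ge1}k^{-2}\Big)\asymp r(1+wr).$$
EMTS discards only empty regions, so it continues to reduce the variance throughout the targets. A region of fixed area has total weight of order $r^2$.

The table compares the resulting times as $\Delta\to0$, with $\ell=\ln(1/\Delta)$. The middle rows show what results from substituting the sharp rates of [4], [5] for $\ln^3\varphi$.

| Bound | $\delta$ fixed | $\delta=\Delta^2$ |
|---|---|---|
| EMTS [1] | $\Delta^{-2}\ell^4$ | $\Delta^{-2}\ell^4$ |
| $\varphi\times$ information gain | $\Delta^{-2}\ell^4/\ln^2\ell$ | $\Delta^{-2}\ell^4/\ln^2\ell$ |
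| $\varphi\times$ effective dimension | $\Delta^{-2}\ell^3/\ln^2\ell$ | $\Delta^{-2}\ell^3/\ln^2\ell$ |
| CFTS under (A2) | $\Delta^{-2}\ell$ | $\Delta^{-2}\ell^2/\ln\ell$ |

## V. Analysis of CFTS

We first analyze the classification rule and the sampling planner. We then bound the expected classification time and prove the matching lower bound.

### A. Analysis of the Classification Algorithm

Bayesian confidence intervals need not keep their coverage after conditioning on $f(x)=u$. The following lemma handles this conditioning for an arbitrary policy.

**Lemma 1 (*Change of the conditioning value*).** Fix $x\in D$ and a bounded stopping time $n$. Let $p_n$ be the density of $N(\mu_n(x),\sigma_n^2(x))$. For every $u$ and every $\mathcal F_n$-measurable $W\ge0$,
$$p_0(u)\,\mathbb E_{x,u}W=\mathbb E[Wp_n(u)].\tag{9}$$
Moreover:

(i) Suppose that $W$ vanishes unless $\sigma_n(x)\le\tau$ and $u'$ lies in the closed interval between $u$ and $\mu_n(x)$. Then
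$$p_0(u)\,\mathbb E_{x,u}W\le e^{-(u-u')^2/(2\tau^2)}\,p_0(u')\,\mathbb E_{x,u'}W.$$

(ii) Suppose that $G\in\mathcal F_n$, that $\sigma_n^{-2}(x)\le a$ on $G$, and that $u,u'\in[-2,2]$. Then
$$\mathbb P_{x,u}(G)^2\le Ce^{a(u-u')^2}\,\mathbb P_{x,u'}(G).$$

*Proof.* Consider the likelihood ratio of a history under $\mathbb P_{x,u}$ and under $\mathbb P$. The policy's factors cancel, so it equals the fixed-design ratio. By Bayes' formula for Gaussian densities, this ratio is $p_n(u)/p_0(u)$ for every $u$. Summing over the possible values of $n$ gives (9).

In (i), wherever $W>0$ we have $(u-\mu_n(x))^2\ge(u-u')^2+(u'-\mu_n(x))^2$. Hence $p_n(u)\le e^{-(u-u')^2/(2\tau^2)}p_n(u')$ there. Apply (9) to both sides.

For (ii), Gaussian densities satisfy
$$p_n(u)^2=e^{(u-u')^2/\sigma_n^2(x)}\,p_n(u')\,p_n(2u-u').$$
The Cauchy–Schwarz inequality therefore gives
$$\mathbb E[\mathbf 1_Gp_n(u)]^2\le e^{a(u-u')^2}\,\mathbb E[\mathbf 1_Gp_n(u')]\;\mathbb E[p_n(2u-u')].$$
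By (9), the last factor is $p_0(2u-u')\le1$. Apply (9) to the other two expectations, and use $p_0\ge c$ on $[-2,2]$. ∎

**Theorem 2 (*Misclassification rate*).** CFTS satisfies (A1) with Schedule 1, and (A2) with Schedule 2.

*Proof.* Let $u<0$; the case $u>0$ is symmetric. An error in epoch $j$ requires $x\in A_j$ and $\mu_{n_j}(x)\ge w_j$. By (4), Lemma 1(i) applies to this event with $u'=w_j$ and $\tau=2^{-j}$. Since $(u-w_j)^2\ge u^2+w_j^2$, we obtain
$$p_0(u)\operatorname{err}(x,u)\le\frac1{\sqrt{2\pi}}\sum_je^{-b_j^2/2}\,e^{-4^ju^2/2}.$$
For Schedule 1, the integral of the right side over $u\in\mathbb R$ is
$$\sum_{j\le J}2^{-j}e^{-2(J-j)}\le\sum_{j\le J}2^{j-2J}\le2^{1-J}\le\delta.$$
For Schedule 2, use $\sqrt{2\pi}\,p_0(u)\ge e^{-u^2-\mu_0^2}$ and $4^j/2\ge1$. This gives
$$\operatorname{err}(x,u)\le\sum_je^{\mu_0^2-b_j^2/2}=\sum_j\frac{\delta}{2j^2}<\delta.\qquad∎$$

### B. Analysis of the Sampling Planner

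We first check that the thinned mesh still controls polynomials and does not cluster in the interior. Put
$$V_r(x)=\frac1{r^2}\sum_{z\in Z_r}\frac1{\|z-x\|+1/r}.$$

**Lemma 3 (*Properties of the mesh*).** Every polynomial $P$ of degree at most $3r$ satisfies $\max_D|P|\le4\max_{Z_r}|P|$. Moreover,
$$V_r(x)\le C/\rho(x)\qquad\text{and}\qquad\int_DV_r(x)\,dx\le C.$$

*Proof.* Normalize so that $\max_D|P|=1$. Bernstein's inequality, applied on segments of half-length $\rho(y)$ centered at $y$, gives $\|\nabla P(y)\|\le3r/\rho(y)$.

Let $y\in Y_r\setminus Z_r$. By maximality, some $z\in Z_r$ has $\|y-z\|\le\rho_*/(24r)$, where $\rho_*=\max\{\rho(y),\rho(z)\}$. On the segment from $y$ to $z$ we have $\rho\ge\rho_*/2$, so $|P(y)-P(z)|\le1/4$. By (5), $\max_{Z_r}|P|\ge1/2-1/4$.

Now let $\rho=\rho(x)>0$. The nodes farther than $\rho/2$ from $x$ contribute at most $C/\rho$ to $V_r(x)$, since there are at most $Cr^2$ of them. The other nodes are centers of disjoint discs of radius $\eta=\rho/(96r)$, all within distance $\rho$ of $x$. For $y$ in the disc around $z$ we have $\|y-x\|\le\|z-x\|+1/r$. These nodes therefore contribute at most
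$$\frac1{r^2\pi\eta^2}\int_{\|y-x\|\le\rho}\frac{dy}{\|y-x\|}\le\frac C\rho.$$
The last claim follows from $\int_D\|z-x\|^{-1}dx\le2\pi$. ∎

Both the upper and the lower bound use one localized polynomial, an algebraic form of the Fejér kernel. Localized polynomials are a classical tool; see [14] and [13]. For odd $r$, let $T_r$ be the Chebyshev polynomial of degree $r$, and set
$$q_r(y)=\Big(\frac{T_r(\|y\|)}{r\|y\|}\Big)^2.$$
Since $T_r$ is odd, $q_r$ is a polynomial in $y\in\mathbb R^2$ of degree $2r-2$. On $[-1,1]$ we have $|T_r(t)|=|\sin(r\arcsin t)|\le\min\{1,r|t|\}$. Consequently,
$$q_r(0)=1,\qquad0\le q_r(y)\le\omega_r(\|y\|)\le1\quad\text{for }\|y\|\le1.\tag{10}$$

**Lemma 4 (*Uncertainty reduction on the unclassified set*).** The reference batch (7) achieves (4).

*Proof.* Fix $y\in A_j$ and write $r=r_j$. We use the norming set argument of [15]. By Lemma 3 and the Hahn–Banach theorem, there are numbers $\lambda_z$ with $\sum_{z\in Z_r}|\lambda_z|\le4$ such that $P(y)=\sum_z\lambda_zP(z)$ whenever $\deg P\le3r$.

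Put $a_z=\lambda_zq_r(z-y)$. Applying this identity to $P(\cdot)\,q_r(\cdot-y)$ gives
$$\sum_za_zP(z)=P(y)\quad\text{whenever }\deg P<r,\qquad\text{and}\qquad\sum_z|a_z|\le4.\tag{11}$$
We predict $f(y)$ by $\sum_za_z\hat f_z$, where $\hat f_z$ is the mean of the batch's samples at $z$. The prediction error has mean zero because $\sum_za_z=1$.

By (10), $a_z^2\le\lambda_z^2\,\omega_r(\operatorname{dist}(z,A_j))$. By (7), the measurement noise therefore contributes variance at most
$$\frac{\sum_z\lambda_z^2}{32\cdot4^j}\le\frac{4^{-j}}2.$$

For the contribution of the field, let $\zeta_m\sim N(0,l_m^{-2}I)$, so that $k^m(z,z')=v_m^2\,\mathbb Ee^{\mathrm i\zeta_m\cdot(z-z')}$. Then
$$\operatorname{Var}\Big(f(y)-\sum_za_zf(z)\Big)=\sum_mv_m^2\,\mathbb E\Big|1-\sum_za_ze^{\mathrm i\zeta_m\cdot(z-y)}\Big|^2.$$
By (11), the Taylor terms of degree less than $r$ cancel. The absolute value on the right is thus at most $\sum_z|a_z|\,|\zeta_m\cdot(z-y)|^r/r!$. Since $\|z-y\|\le1$,
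$$\mathbb E|\zeta_m\cdot(z-y)|^{2r}\le(2r-1)!!\;l_M^{-2r}\le(2/l_M^2)^r\,r!.$$
By Minkowski's inequality and (6), the field contributes variance at most $16(2/l_M^2)^r/r!\le4^{-j}/2$. The predictor has mean squared error at most $4^{-j}$, which proves (4). ∎

The next lemma is a converse: high precision at $x$ requires many samples near $x$. It plays the role of the bump functions in the bandit lower bounds of [16], [4].

**Lemma 5 (*Limit on the posterior precision*).** There is a constant $C_0\ge1$ such that, for any sampling locations $x_1,\dots,x_n\in D$, any fidelities, any $x\in D$ and any odd $r$,
$$\sigma_n^{-2}(x)\le(C_0r)^{2r}+s_M^{-2}\sum_{i=1}^n\omega_r(\|x_i-x\|)^2.$$
In particular, $\sigma_n^{-2}(x)\le C(1+n)$.

*Proof.* Write $q_r(y)=\sum_\alpha d_\alpha y^\alpha$. The Chebyshev recurrence shows that the absolute values of the coefficients of $T_r$ sum to at most $3^r$. Hence $\sum_\alpha|d_\alpha|\le18^r$.

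Define $g(x+y)=q_r(y)e^{-\|y\|^2/(2l_M^2)}$. Let $\|g\|$ be the Euclidean norm of its coefficients in the basis (1) for $h^M$. Then
$$\|g\|^2=v_M^{-2}\sum_\alpha d_\alpha^2\,\alpha!\,l_M^{2|\alpha|}\le v_M^{-2}\,18^{2r}\,(2r)!\,\max\{1,l_M\}^{4r}\le(C_0r)^{2r}.$$

Rotating the coefficients in (1), we can write $h^M=\theta g+h^\perp$, where $\theta\sim N(0,\|g\|^{-2})$ is independent of $h^\perp$. Revealing $h^\perp,h^1,\dots,h^{M-1}$ can only reduce the posterior variance of $f(x)$. After this, only $\theta$ is unknown, and only the samples of fidelity $M$ carry information about it. Since $g(x)=1$, the posterior precision of $f(x)$ is then at most
$$\|g\|^2+s_M^{-2}\sum_ig(x_i)^2.$$
Now use (10). The last claim is the case $r=1$. ∎

### C. Analysis of Expected Detection Time

We next show that a given node is unlikely to be near the contour, even after conditioning on $f(x)$. Write $k_0=\sum_mk^m$. For $x,z\in D$,
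$$\operatorname{Var}\big(f(z)\mid f(x)\big)=1-k_0(x,z)^2\ge1-k_0(x,z)\ge c\|z-x\|^2.\tag{12}$$

**Lemma 6 (*Probability of being near the contour*).** For $|u|\le1$, distinct $x,z\in D$ and $w,\eta\ge0$,
$$\mathbb P_{x,u}\big(|f(z)|\le w+\eta\operatorname{Lip}f\big)\le C\,\frac{w+\eta}{\|z-x\|}.$$

*Proof.* Let $\kappa^2$ be the variance in (12). Put
$$\xi_1=f(x)-\mu_0,\qquad\xi_2=\big(f(z)-\mathbb E[f(z)\mid f(x)]\big)/\kappa.$$
Under the prior these are independent standard normal variables. Gaussian regression gives
$$f=\mu_0+\xi_1\phi_1+\xi_2\phi_2+f^\perp,\qquad\phi_i(y)=\mathbb E[\xi_if(y)],$$
with $f^\perp$ independent of $(\xi_1,\xi_2)$. We have $\operatorname{Lip}\phi_i\le\mathbb E[|\xi_i|\operatorname{Lip}f]\le C$. The triangle inequality then gives $\mathbb E\operatorname{Lip}f^\perp\le C$.

Under $\mathbb P_{x,u}$, the variable $\xi_1=u-\mu_0$ is a bounded constant. Thus $f(z)$ is a constant plus $\kappa\xi_2$. Also $\operatorname{Lip}f\le\Lambda+C|\xi_2|$, where $\Lambda$ is independent of $\xi_2$ and has mean at most $C$.

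Condition on $\Lambda$, and consider the range $i-1\le|\xi_2|<i$ for an integer $i\ge1$. There the event confines $\xi_2$ to an interval of length $2(w+\eta\Lambda+C\eta i)/\kappa$, and the density of $\xi_2$ is at most $e^{-(i-1)^2/2}$. Sum over $i$, average over $\Lambda$, and apply (12). ∎

**Lemma 7 (*Expected size of an epoch*).** For $j\ge2$, $x\in D$ and $|u|\le1$,
$$\mathbb E_{x,u}N_j\le C\,4^j\,r_j\,(1+w_{j-1}r_j)\,V_{r_j}(x).$$

*Proof.* Write $r=r_j$, $w=w_{j-1}$ and $n=n_{j-1}$, and fix $z\in Z_r$. When $A_j$ is nonempty, let $y$ be its nearest point to $z$, with ties broken lexicographically. The point $y$ is $\mathcal F_n$-measurable and satisfies $|\mu_n(y)|\le w$ and $\sigma_n(y)\le2^{1-j}$. Define
$$F=\{A_j\ne\emptyset,\ |f(y)-\mu_n(y)|>1/r\}.$$

We first show that $\mathbb P_{x,u}(F)\le C/r$. Given $\mathcal F_n$, there are independent standard normal variables $U,U'$ and an angle $\vartheta$ such that
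$$f(x)-\mu_n(x)=\sigma_n(x)U,\qquad f(y)-\mu_n(y)=\sigma_n(y)(U\cos\vartheta+U'\sin\vartheta).$$
The event $F$ forces $U^2+U'^2>\chi^2$, where $\chi=2^{j-1}/r$. Conditioning on $f(x)=u$ fixes $U$, so the Gaussian tail bound gives
$$W:=\mathbb P_{x,u}(F\mid\mathcal F_n)\le\min\{1,e^{-(\chi^2-U^2)/2}\}.$$
For this value of $U$ we have $p_n(u)\le e^{-U^2/2}/\sigma_n(x)$. Hence $Wp_n(u)\le e^{-\chi^2/2}/\sigma_n(x)$. By Lemma 5 and (8), $1/\sigma_n(x)\le C2^jr$. Now (9) and $r\le Cj$ give
$$\mathbb P_{x,u}(F)\le C2^jr\exp\big(-4^{j-1}/(2r^2)\big)\le C/r.$$

Outside $F$, the inequality $\operatorname{dist}(z,A_j)\le\eta$ implies $|f(z)|\le w+1/r+\eta\operatorname{Lip}f$. It follows that, for $\eta\ge1/r$,
$$\mathbb P_{x,u}\big(\operatorname{dist}(z,A_j)\le\eta\big)\le C\,\frac{w+\eta}{\|z-x\|+1/r}.$$
For $\|z-x\|\ge1/r$ this is Lemma 6 combined with the bound on $F$. For $\|z-x\|<1/r$ it holds because the fraction is at least $1/2$.

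Finally, $\omega_r(d)=2r^{-2}\int_{1/r}^\infty\mathbf 1\{d\le\eta\}\,\eta^{-3}d\eta$. Therefore
$$\mathbb E_{x,u}\,\omega_r(\operatorname{dist}(z,A_j))\le C\,\frac{w+1/r}{\|z-x\|+1/r}.$$
Sum over $z\in Z_r$ and use (8). ∎

**Theorem 8 (*Expected classification time for CFTS*).** Run CFTS with Schedule $i\in\{1,2\}$ and $\delta\in(0,1/2)$. For every $u$ with $0<\Delta=|u|\le1$ and every $x\in D$,
$$\bar t(x,u)\le C\min\Big\{\frac{R_i(\Delta,\delta)}{\rho(x)},\ \psi_iL(\psi_i)^2\Big\}.$$
Moreover,
$$\frac1{|D|}\int_D\bar t(x,u)\,dx\le C\,R_i(\Delta,\delta).$$

*Proof.* Let $j_*$ be the first index with $w_{j_*}\le\Delta/2$.

*Step 1: $4^{j_*}\le C\psi_i$.* This is clear if $j_*=1$, since $\psi_i\ge\ln2$. Otherwise put $j=j_*-1$, so that $4^j<4b_j^2/\Delta^2$.

For Schedule 1, we have $j_*\le J$ and $2^J\le4/\delta$. This settles the case $\Delta\le\delta$. If $\Delta>\delta$, then either $2^j\le1/\Delta$ or $J-j\le\log_2(4\Delta/\delta)$. In both cases
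$$4^j\le16\Delta^{-2}\log_2(4\Delta/\delta)\le C\psi_1.$$

For Schedule 2, we have $4^j\le C\Delta^{-2}\ln(2j/\delta)$. Since $\ln(2j/\delta)\le2^j/\delta$, this gives $2^j\le C/(\Delta^2\delta)$, and hence $j\le C\ln(e/\Delta)/\delta$. Substituting this into the first inequality gives $4^j\le C\psi_2$.

*Step 2: the epochs after $j_*$.* We have $n(x)=\sum_jN_j\mathbf 1\{x\in A_j\}$, and the $j$th term is $\mathcal F_{n_{j-1}}$-measurable. Let $j>j_*$. On the event $x\in A_j$,
$$|\mu_{n_{j-1}}(x)|\le\Delta/2\qquad\text{and}\qquad\sigma_{n_{j-1}}(x)\le2^{1-j}.$$
If the schedule has an epoch after $j_*$, then $b_{j_*}\ge1$, so $\Delta\ge2^{1-j_*}$. Lemma 1(i) with $u'=u/2$ yields
$$\mathbb E_{x,u}\big[N_j\mathbf 1\{x\in A_j\}\big]\le C\exp(-4^{j-j_*}/8)\;\mathbb E_{x,u/2}N_j.$$
Put $\gamma_j=1$ for $j\le j_*$ and $\gamma_j=\exp(-4^{j-j_*}/8)$ for $j>j_*$. By (2),
$$\bar t(x,u)\le C\sum_j\gamma_j\sup_{|u'|\le1}\mathbb E_{x,u'}N_j.\tag{13}$$

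*Step 3: summation.* Put $L_*=L(4^{j_*})$. Then $r_j\le CL_*$ for $j\le j_*$, and $r_j\le C(1+j-j_*)L_*$ for $j>j_*$. Inserting (8) into (13) gives $\bar t(x,u)\le C4^{j_*}L_*^2$. By Step 1, this is the second bound in the minimum.

Inserting Lemma 7 instead, and using $N_1\le C$, gives
$$\bar t(x,u)\le C+C\sum_{j\ge2}\gamma_j\,4^jr_j(1+w_{j-1}r_j)\,V_{r_j}(x).\tag{14}$$
In both schedules, $b_j\le b_{j_*}+2\sqrt{j_*-j}$ for $j\le j_*$. Therefore
$$\sum_{j=2}^{j_*}4^jw_{j-1}=4\sum_{j<j_*}2^jb_j\le C2^{j_*}(b_{j_*}+1)\le C4^{j_*}(\Delta+2^{-j_*}).$$
For $j>j_*$ we have $w_{j-1}\le\Delta$. Since also $2^{-j_*}L_*\le C$, we obtain
$$\sum_{j\ge2}\gamma_j\,4^jr_j(1+w_{j-1}r_j)\le C4^{j_*}L_*(1+\Delta L_*)\le CR_i(\Delta,\delta).$$
Apply the two bounds on $V_r$ from Lemma 3 in (14) to obtain the remaining claims. ∎

**Remark 1 (*The edge of the floor*).** Suppose that the region to be searched, of any shape, is a fixed compact subset of the interior of the convex area $D$ over which the vehicle may sample. Then the bound $O(R_i)$ holds uniformly over that region. On $\partial D$ itself we prove only $O(\psi_iL(\psi_i)^2)$, which still improves on $O(\varphi\ln^3\varphi)$.

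### D. A Lower Bound for All Policies

A policy can favor one prescribed location by hovering above it, so a matching lower bound must average over locations. Fix a measurable set $S\subset D$ with $|S|>0$. In this subsection, constants may also depend on $|S|$. For events that depend on $x$, write
$$\bar{\mathbb P}_u(\cdot)=\frac1{|S|}\int_S\mathbb P_{x,u}(\cdot)\,dx.$$
For a closed interval $B$, let $\bar{\mathbb P}_B$ be the average of $\bar{\mathbb P}_u$ over $u\in B$. Let $\bar t(S,B)$ be the average of $\bar t(x,u)$ over $S\times B$. If $B$ is a single point, averaging over $B$ means evaluating at that point. A policy that stops is extended by arbitrary further samples.

**Lemma 9 (*Few locations near a contour are known precisely*).** Let $B\subset[-2,2]$ be a closed interval of length $\beta\ge0$. For every policy, every integer $n\ge0$ and every $a\ge2C_0^2$,
$$\bar{\mathbb P}_B\big(\sigma_n^{-2}(x)>a\big)\le C\sqrt{\frac n{aL(a)(1+\beta L(a))}}.$$

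*Proof.* Let $r$ be the largest odd integer with $(C_0r)^{2r}\le a/2$. Then $r\ge cL(a)$. Tile the plane by squares $Q$ of side $1/r$. At most $Cr^2$ of them meet $D$. Put
$$H_Q=\sum_{i=1}^n\omega_r(\operatorname{dist}(x_i,Q))^2.$$
Since $\sum_{k\in\mathbb Z^2}(1+\|k\|)^{-4}<\infty$, we have $\sum_QH_Q\le Cn$. By Lemma 5, any square containing a point of $D$ with $\sigma_n^{-2}>a$ has $H_Q\ge s_M^2a/2$. Hence, for every history, at most $Cn/a$ squares contain such a point.

Suppose first that $\beta>0$. Let $X_Q$ be the area of $\{x\in Q\cap D:f(x)\in B\}$. By (12),
$$\mathbb P\big(f(x)\in B,\ f(y)\in B\big)\le C\beta\min\{1,\beta/\|x-y\|\}.$$
Integrating over $x,y\in Q\cap D$ gives $\mathbb EX_Q^2\le C\min\{\beta r^{-4},\beta^2r^{-3}\}$. Thus
$$\sum_Q\mathbb EX_Q^2\le\frac{C\beta^2}{r(1+\beta r)}.$$
The high-precision squares may depend on $f$ in any way. The Cauchy–Schwarz inequality still gives
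$$\mathbb E\big|\{x\in S:f(x)\in B,\ \sigma_n^{-2}(x)>a\}\big|\le\Big(\frac{Cn}a\sum_Q\mathbb EX_Q^2\Big)^{1/2}\le C\beta\sqrt{\frac n{ar(1+\beta r)}}.$$
The left side equals $|S|\int_Bp_0(u)\,\bar{\mathbb P}_u(\sigma_n^{-2}(x)>a)\,du$, and $p_0\ge c$ on $B$. This proves the claim for $\beta>0$.

By (9) and Fatou's lemma, the function $u\mapsto\bar{\mathbb P}_u(\sigma_n^{-2}(x)>a)$ is lower semicontinuous. Its value at a point is therefore at most the lower limit of its averages over intervals shrinking to that point. This gives the case $\beta=0$. ∎

Write $\Phi(a,\beta)=aL(a)(1+\beta L(a))$, so that $R_i=\Phi(\psi_i,\Delta)$. Changing $a$ by a constant factor changes $\Phi$ by at most a constant factor. Part (iii) below is a spatial version of the iterated logarithm bound of Farrell [17]. Its formulation for almost all scales follows Chen and Li [18].

**Theorem 10 (*Lower bound on the expected classification time*).** There is a constant $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $0<\Delta\le1$ and $0\le\beta\le\Delta$, and let $B$ be $[\Delta,\Delta+\beta]$ or its reflection about $0$.

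(i) Every policy satisfying (A1) has $\bar t(S,B)\ge c\,\Phi(\psi_1,\beta)$.

(ii) Every policy satisfying (A2) has $\bar t(S,B)\ge c\,\Phi(\Delta^{-2}\ln(1/\delta),\beta)$.

(iii) Fix a policy satisfying (A2), a number $\nu\in[0,1]$ and an integer $K\ge2$. Put $B_k=[2^{-k},(1+\nu)2^{-k}]$. For all but at most $C\sqrt K\ln K$ of the indices $k\in\{1,\dots,K\}$,
$$\bar t(S,B_k)\ge c\,\Phi(\psi_2,\nu2^{-k}),$$
where $\psi_2$ is evaluated at $\Delta=2^{-k}$.

*Proof of (i) and (ii).* Let $\Gamma\ge e$ be a large constant, to be fixed below, and put $\delta_0=1/\Gamma$.

- In case (i), set $\Delta'=\max\{\Delta,\Gamma\delta\}$ and $\varepsilon=\delta/\Delta'$.
- In case (ii), set $\Delta'=\Delta$ and $\varepsilon=\delta$.

In both cases $\Delta'\le1$ and $\varepsilon\le1/\Gamma$. For each $x$ there are $u_-\in[-\Delta',0)$ and $u_+\in(0,\Delta']$ with $\operatorname{err}(x,u_\pm)\le C\varepsilon$. Under (A2) this is immediate. Under (A1) it follows by averaging over each of the two intervals, on which $p_0\ge c$.

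Put $a=\ln(1/\varepsilon)/(18\Delta'^2)$. For an integer $n$, let $G$ be the event that $x$ is labeled *target* within $n$ samples and $\sigma_n^{-2}(x)\le a$. Then $\mathbb P_{x,u_-}(G)\le C\varepsilon$. Every $u\in B$ has $|u-u_-|\le3\Delta'$, so Lemma 1(ii) gives
$$\mathbb P_{x,u}(G)^2\le Ce^{9a\Delta'^2}\varepsilon=C\sqrt\varepsilon.$$
The same bound holds for the label *empty*, with $u_+$ in place of $u_-$. This constant $C$ does not depend on $\Gamma$. Fix $\Gamma$ so large that both probabilities are at most $1/16$ and that $(\ln\Gamma)/18\ge2C_0^2$. The latter ensures $a\ge2C_0^2$.

Take $n=\lfloor c_1\Phi(a,\beta)\rfloor$, with $c_1$ so small that Lemma 9 gives $\bar{\mathbb P}_B(\sigma_n^{-2}(x)>a)\le1/8$. Adding the three probabilities,
$$\bar{\mathbb P}_B\big(n(x)\le c_1\Phi(a,\beta)\big)\le1/4.\tag{15}$$
By (2), $\bar t(S,B)\ge\frac34c_1\Phi(a,\beta)$. This proves (ii).

In case (i), $\Delta'\le\Gamma\Delta_\delta$ and
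$$\ln(1/\varepsilon)\ge\max\{1,\ln(\Delta_\delta/\delta)\}\ge\tfrac12\ln(e\Delta_\delta/\delta).$$
Hence $a\ge c\psi_1$, which proves (i).

*Proof of (iii).* Put $a_k=4^k(\ln k)/8$. Discard the boundedly many $k$ for which $a_k<2C_0^2$. Let $\hat n_k=\lfloor c_2a_kL(a_k)\rfloor$, with $c_2$ so small that Lemma 9 gives
$$\bar{\mathbb P}_{B_k}\big(\sigma_{\hat n_k}^{-2}(x)>a_k\big)\le1/8.$$
Note that $\hat n_k\le Ck4^k$. By (15) in case (ii), there is a constant $c_3>0$ with
$$\bar{\mathbb P}_{B_k}\big(n(x)\le c_34^k\big)\le1/4.$$

Call $k$ *exceptional* if $\bar{\mathbb P}_{B_k}(n(x)\le\hat n_k)\ge1/2$. For such $k$, the event
$$G_k=\{c_34^k<n(x)\le\hat n_k,\ \sigma_{\hat n_k}^{-2}(x)\le a_k\}\in\mathcal F_{\hat n_k}$$
satisfies $\bar{\mathbb P}_{B_k}(G_k)\ge1/8$. Every $u\in B_k$ has $a_ku^2\le\frac12\ln k$. Lemma 1(ii) with $u'=0$ and Jensen's inequality therefore give
$$\bar{\mathbb P}_0(G_k)\ge ck^{-1/2}\ge cK^{-1/2}.$$
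Any given value of $n(x)$ lies in $(c_34^k,Ck4^k]$ for at most $C\ln K$ indices $k\le K$. Hence $\sum_{k\le K}\bar{\mathbb P}_0(G_k)\le C\ln K$. It follows that at most $C\sqrt K\ln K$ indices are exceptional.

For every other $k$, since $2^{-k}L(a_k)\le C$,
$$\bar t(S,B_k)\ge(\hat n_k+1)/2\ge c\,\Phi(a_k,\nu2^{-k}).$$
At $\Delta=2^{-k}$ we have $\psi_2\le C\max\{a_k,\,4^k\ln(1/\delta)\}$. Combining the last display with (ii) proves (iii). ∎

**Corollary 11 (*Optimal order of the classification time*).** Let $\delta\le\delta_0$ and $0<\Delta\le1/2$. With infima taken over all policies satisfying (A1),
$$\inf\,\bar t\big(D,[\Delta,2\Delta]\big)\asymp\psi_1L(\psi_1)\big(1+\Delta L(\psi_1)\big).$$
If $\ln\ln(1/\delta)\le1/\Delta$, then also
$$\inf\,\bar t\big(D,\{\Delta\}\big)\asymp\psi_1L(\psi_1).$$
CFTS with Schedule 1 attains both orders, simultaneously for all such $\Delta$.

*Proof.* The upper bounds follow from Theorems 2 and 8, because $\psi_1$ is nonincreasing in $\Delta$. The lower bounds are Theorem 10(i) with $S=D$, taking $\beta=\Delta$ and $\beta=0$ respectively. ∎

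**Remark 2 (*The conjecture of [1] and the role of fidelity*).** For $\Delta\ge\delta$, the bound of [1] is optimal up to logarithmic factors, but not up to constants. For example, at $\delta=\Delta^2$ it exceeds the optimum by a factor of order $\ln^2(1/\Delta)\ln\ln(1/\Delta)$. For $\Delta<\delta$, the optimum under (A1) stops growing as $\Delta$ decreases. Theorem 10 allows every fidelity, while the reference batch uses only the highest. For fixed hyperparameters, the lower fidelities can therefore improve the optimal time by at most a constant factor.

## VI. Conclusions and Future Directions

We determined the order of the average classification time in multi-target search with a multi-fidelity squared exponential GP. Unless $\delta$ is doubly exponentially small, it is $\psi_1\ln\psi_1/\ln\ln\psi_1$. The spatial factor is the number of resolution cells along the contour, which is the square root of the effective dimension of the floor. CFTS attains this order without knowing the gaps. Under the stronger requirement (A2), it is optimal at almost all dyadic gaps.

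We have not tracked how the constants depend on the hyperparameters. Doing so would quantify the benefit of sampling from high altitudes. It also remains open whether the rate $R_i$ can be attained uniformly up to the edge of the sampling area, and what the optimal order is for Matérn kernels.
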